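# How Many Rounds Does Imagination Take? The Sample–Round Trade-off of Spectral Entropy Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral entropy guidance steers a generative model toward a more diverse target by fitting a potential on a pilot batch and then freezing it. The target favors feature directions that the base model rarely produces, and these are the directions that such a pilot is likely to miss. We ask what is gained by collecting the pilot in $r$ rounds, each guided by the earlier ones. For feature dimension $d$ and effective guidance strength $\beta$, we prove that learning the target to a small fixed accuracy takes

$$\Theta\big(d^{\,1/(1-\theta^r)}\big)\ \text{ samples},\qquad \theta=\frac{\beta}{1+\beta},$$

with constants independent of $d$ and $r$. One round costs $d^{1+\beta}$, and the existing pilot fit attains this rate. A pilot of size $O(d)$ is possible exactly when $r\ge\log\log d/\log(1+1/\beta)-O(1)$. The upper bound comes from an exact, dimension-free simulation of a history-dependent sampler by a few i.i.d. batches. The lower bound allows either one arbitrary reweighting or many spectral potentials in each round.

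## 1 Introduction

Learned generators often produce less variation than their training data. Imaginative Generative AI (IGA) responds by building diversity into the target distribution (Farnia et al., 2026; Anonymous, 2026). Given a base model $P$, it seeks

$$Q^\star=\operatorname*{argmin}_Q\ \big\{D_{\rm KL}(Q\|P)-\lambda H_\varepsilon(Q)\big\},\tag{1}$$

where $H_\varepsilon$ is a smoothed von Neumann entropy of the feature covariance, that is, a smoothed logarithm of the Vendi score (Friedman & Dieng, 2023).

The solution is an exponential tilt of $P$ whose potential depends on the covariance of $Q^\star$ itself. Anonymous (2026) estimates the potential from one batch of base samples and freezes it, so that later samples can be generated independently. Methods such as Vendi Score Guidance and SPARKE instead revise their potential as samples accumulate (Askari Hemmat et al., 2024; Jalali et al., 2025). They can react to newly found directions, but they generate sequentially.

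Between these designs lies a natural option: draw a pilot, guide the model with it, draw a better pilot, and repeat a few times. We therefore ask *how the required number of pilot samples depends on the number of rounds*. We determine this dependence up to constant factors. Our contributions are listed below, and Appendix A discusses related work.

- We show that $r$ rounds require $\Theta(d^{1/(1-\theta^r)})$ samples, uniformly in $r$, and we find the number of rounds needed for a linear budget up to an additive constant.
- We simulate $n$ steps of a history-dependent spectral sampler exactly from $O(n)$ samples in $O(\log\log n)$ batches, in any dimension.
- We prove the matching lower bound in two sampling models.
- We give a finite-sample guarantee for the original IGA pilot, which shows that it is optimal among one-round methods.

## 2 Preliminaries

**Features and Entropy.** Fix $\lambda>0$, $\varepsilon\in(0,1)$, and a measurable map $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi(x)\|_2=1$. Define

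$$\Phi(x)=(1-\varepsilon)\phi(x)\phi(x)^\top+\tfrac{\varepsilon}{d}I,\qquad S_Q=\mathbb E_Q[\Phi],\qquad H_\varepsilon(Q)=-\operatorname{Tr}(S_Q\log S_Q).$$

For positive definite matrices of unit trace, $D_{\rm mat}(S\|S')=\operatorname{Tr}[S(\log S-\log S')]$ is nonnegative by Klein's inequality. We write

$$\beta=(1-\varepsilon)\lambda,\qquad\theta=\frac{\beta}{1+\beta},\qquad\alpha_r=\frac1{1-\theta^r}\in(1,1+\beta].$$

**Spectral Tilts.** A *weight* is a bounded measurable function $w:\mathcal X\to(0,\infty)$, and $P^w$ denotes the distribution with density $w/\mathbb E_P[w]$ relative to $P$. For $A\succ0$, let

$$w_A(x)=\exp\big(-\beta\,\phi(x)^\top(\log A)\,\phi(x)\big),\qquad Z(A)=\mathbb E_P[w_A],\qquad Q_A=P^{w_A}.$$

Operator monotonicity of the logarithm and normalization of $\phi$ give

$$A\preceq A'\ \Longrightarrow\ w_{A'}\le w_A,\qquad\qquad w_{cA}=c^{-\beta}w_A\quad(c>0).\tag{2}$$

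We use one result of Anonymous (2026, Proposition 1): for every $P$, problem (1) has a unique solution, and it satisfies

$$Q^\star=Q_{S^\star},\qquad\text{where } S^\star=S_{Q^\star}.\tag{3}$$

**Multi-Round Pilots.** The map $\phi$ is known and $P$ is unknown. In each round, an *$r$-round pilot* submits a finite list of weights and receives one independent sample from $P^w$ for each entry $w$. The list may depend on earlier rounds and on private randomness. The *budget* is a bound on the total length of the lists. After round $r$, the pilot outputs an arbitrary weight $\widehat w$. We consider two models.

- A *frozen* pilot uses a single weight within each round. This weight is arbitrary.
- A *spectral* pilot may use a different weight for every sample. Each has the form $\exp(\phi^\top\Theta\phi)$, with $\Theta$ symmetric and $\|\Theta\|_{\rm op}\le d^{1/3}$.

For comparison, IGA potentials have norm at most $\beta\log(d/\varepsilon)$. In either model, let $N_r(d,\delta)$ be the smallest budget for which every $d$-dimensional feature map admits an $r$-round pilot satisfying

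$$\Pr\big[\mathrm{TV}(P^{\widehat w},Q^\star)\le\delta\big]\ge\tfrac23\qquad\text{for every }P.$$

## 3 The Sample–Round Trade-off

### 3.1 The Optimal Exponent

**Theorem 1.** *There is $\delta_0=\delta_0(\lambda,\varepsilon)>0$ with the following property. For every $\delta\in(0,\delta_0]$, there are positive constants $c,C,d_0$, depending only on $(\lambda,\varepsilon,\delta)$, such that in both models*

$$c\,d^{\alpha_r}\ \le\ N_r(d,\delta)\ \le\ C\,d^{\alpha_r}\qquad\text{for all }d\ge d_0\text{ and all }r\ge1.$$

The two bounds are developed in Sections 4 and 5. Since the constants do not depend on $r$, the number of rounds may grow with $d$. The factor $d^{\alpha_r-1}$ is bounded exactly when $\theta^r\log d$ is bounded, which gives the following.

**Corollary 1 (Rounds for a linear budget).** *For fixed $\delta\le\delta_0$ and $r=r(d)$, we have $N_r(d,\delta)=O(d)$ if and only if*

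$$r\ \ge\ \frac{\log\log d}{\log(1+1/\beta)}-O(1).$$

*No number of rounds achieves a budget of $o(d)$.*

Table 1 evaluates the exponent for guidance strengths in the range of the IGA image benchmarks, where $\beta\approx\lambda$.

Table 1: **The exponent $\alpha_r$.**

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=8$ |
|---|---|---|---|---|---|
| $\beta=1/2$ | 1.5 | 1.125 | 1.038 | 1.013 | 1.000 |
| $\beta=1$ | 2 | 1.333 | 1.143 | 1.067 | 1.004 |
| $\beta=4$ | 5 | 2.778 | 2.049 | 1.694 | 1.202 |

### 3.2 The One-Round IGA Pilot

The pilot of Anonymous (2026, Appendix F.1) draws $N$ samples from $P$ and solves (1) with their empirical distribution as the reference. Let $\widehat S_N$ be the smoothed covariance of the exact solution. The frozen potential then defines the distribution $Q_{\widehat S_N}$.

**Proposition 1.** *For every $P$ and $N\ge1$,*

$$\mathbb E\,D_{\rm KL}\big(Q^\star\,\|\,Q_{\widehat S_N}\big)\ \le\ \frac{2\lambda\,(d/\varepsilon)^{1+\beta}}{N+1}.$$

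The proof is in Appendix D. By Pinsker's and Markov's inequalities, this pilot attains the case $r=1$ of Theorem 1. Its worst-case dependence on $d$ therefore cannot be improved by a better fitting rule, whereas a second round improves it polynomially.

## 4 Batched Pilot Fitting

### 4.1 A Sequential Reference Process

We begin with a process that updates its potential after every sample:

$$A_0=I,\qquad X_{t+1}\sim Q_{A_t},\qquad A_{t+1}=A_t+\Phi(X_{t+1}).\tag{4}$$

A regret argument in the style of Koolen et al. (2011) shows that its tilts approach the target.

**Proposition 2.** *Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $S^\star$. Then*

$$\sum_{t=0}^{n-1}\mathbb E\big[D_{\rm KL}(Q_{A_t}\|Q^\star)+D_{\rm KL}(Q^\star\|Q_{A_t})\big]\le\lambda R_n,$$

*where*

$$R_n=\sum_{i=1}^d\Big[n\sigma_i\log\Big(1+\frac1{n\sigma_i}\Big)+2\log(1+n\sigma_i)\Big]\le d+2d\log\Big(1+\frac nd\Big).$$

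Thus $O(d)$ steps suffice for fixed accuracy. Run directly, however, each step takes a round.

### 4.2 Exact Simulation from a Few Batches

By (2), the weights $w_{A_t}$ decrease pointwise in $t$. A batch drawn from an old tilt $Q_{A_s}$ can therefore supply exact samples from any later tilt $Q_{A_t}$ by rejection, at acceptance rate $Z(A_t)/Z(A_s)$. The key estimate bounds this rate in terms of the *ratio* of the two times.

**Proposition 3 (Slow decay of the normalizer).** *Let $\xi\in(0,1)$ and $L=4e^{2\lambda}/\xi$. With probability at least $1-\xi/3$, process (4) satisfies*

$$\frac{Z(A_s)}{Z(A_t)}\le L\Big(\frac{t+1}{s+1}\Big)^\beta\qquad\text{for all integers }0\le s\le t.\tag{5}$$

Advancing from time $s$ to time $t$ thus costs at most of order $t(t/s)^\beta$ proposals. These costs are equal across rounds on the grid

$$u_j(n)=n^{(1-\theta^j)\alpha_r},\qquad\text{for which}\quad u_0=1,\quad u_r=n,\quad u_j^{1+\beta}=n^{\alpha_r}u_{j-1}^\beta.\tag{6}$$

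Algorithm 1 shrinks the early grid points geometrically, which avoids a factor of $r$ in the total cost.

**Algorithm 1: Batched spectral pilot**

*Input:* integers $n,r\ge1$ and $\xi\in(0,1)$.

1. Set $t_j=\lfloor4^{j-r}u_j(n)\rfloor$ and $N_j=\lfloor(4/\xi)\,4^\beta L\,2^{j-r}n^{\alpha_r}\rfloor$. Note that $t_0=0$ and $t_r=n$. Start with $t=0$ and $A_0=I$.
2. For $j=1,\dots,r$:
   - Put $s=t_{j-1}$ and draw $N_j$ i.i.d. proposals from $Q_{A_s}$.
   - While $t<t_j$, accept the next proposal $Y$ with probability $w_{A_t}(Y)/w_{A_s}(Y)$. On acceptance, set $X_{t+1}=Y$ and $A_{t+1}=A_t+\Phi(Y)$, and increase $t$ by one.
   - If the batch runs out while $t<t_j$, stop and return $\widehat w\equiv1$.
3. Return $\widehat w=w_{A_\tau}$, with $\tau$ uniform on $\{0,\dots,n-1\}$.

**Theorem 2.** *For every $d$, $\phi$ and $P$, Algorithm 1 uses at most $32\cdot4^\beta e^{2\lambda}\xi^{-2}\,n^{\alpha_r}$ samples. It can be coupled with process (4) so that, with probability at least $1-\xi$, it reaches step 3 with the same $X_1,\dots,X_n$.*

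Appendix B proves Propositions 2 and 3 and Theorem 2.

*Proof of the upper bound in Theorem 1.* Take $\xi=1/6$ and $n=C'd$, where the integer $C'=C'(\lambda,\delta)$ is large enough that $\lambda R_n/n\le2\delta^2/3$. For process (4), Proposition 2 and Pinsker's inequality give $\mathbb E\,\mathrm{TV}(Q_{A_\tau},Q^\star)^2\le\delta^2/6$. By Markov's inequality and Theorem 2, the algorithm has error at most $\delta$ with probability at least $2/3$. Its budget is a constant multiple of $n^{\alpha_r}\le C'^{\,1+\beta}d^{\alpha_r}$. The algorithm is frozen, and it is also spectral once $\beta\log(1+n)\le d^{1/3}$. □

For a particular $P$, the same argument applies to any $n$ with $\lambda R_n/n\le2\delta^2/3$. Such an $n$ can be much smaller than $d$ when the spectrum of $S^\star$ is concentrated.

## 5 The Lower Bound

**Theorem 3.** *There are $\delta_0,c,d_0>0$, depending only on $(\lambda,\varepsilon)$, such that the following holds for all $d\ge d_0$ and $r\ge1$. Let $\mathcal X$ be the unit sphere of $\mathbb R^d$ and let $\phi(x)=x$. For every frozen or spectral $r$-round pilot with budget at most $c\,d^{\alpha_r}$, some $P$ supported on an orthonormal basis satisfies*

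$$\Pr\big[\mathrm{TV}(P^{\widehat w},Q^\star)\le\delta_0\big]\le\tfrac1{10}.$$

This gives the lower bound in Theorem 1. The hard distribution has $r+1$ layers of increasingly rare directions, with sizes governed by the grid (6). While layer $j-1$ is mostly undiscovered, the pilot cannot suppress it without also suppressing most of the deeper layers. It absorbs the samples of round $j$, so layer $j$ remains mostly undiscovered in turn. After $r$ rounds the last layer is still mostly unseen, although it carries a constant share of the target's mass. Appendix C gives the proof.

## 6 Conclusion and Discussion

We determined the cost of fitting the IGA potential jointly in the feature dimension and the number of rounds. The original pilot is optimal for one round. Further rounds reduce the excess exponent $\alpha_r-1$ geometrically, and about $\log\log d/\log(1+1/\beta)$ of them match unlimited adaptivity up to a constant factor. The output remains a single frozen potential, so generation afterwards is still conditionally i.i.d.

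Our model assumes exact samples from each requested tilt, which practical diffusion guidance only approximates. The lower bounds are worst-case statements and do not show that the pilots in the IGA experiments are too small for those datasets. We have not optimized the constants or run experiments. The sharp dependence on $\delta$ for general $r$ remains open.

## A Related Work

**Spectral entropy guidance.** The target (1), its characterization (3), and the frozen pilot come from Farnia et al. (2026) and Anonymous (2026). The latter states no sample-size guarantee for its pilot. We know of no published bound relating the pilot size to the number of rounds.

**Tempered distributions.** For one-hot features and $\varepsilon\to0$, the target is $q_i\propto p_i^{1/(1+\lambda)}$. Acharya et al. (2017) show that estimating Rényi entropy of order $a<1$ takes roughly $d^{1/a}$ samples, and our one-round exponent reflects the same rare-symbol obstruction. In the one-hot case, process (4) is an idealized form of well-tempered metadynamics (Barducci et al., 2008), whose convergence is studied by Fort et al. (2016).

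**Matrix prediction and stability.** Koolen et al. (2011) show that matrix versions of the Laplace and Krichevsky–Trofimov predictors have the same regret as their classical versions. Lemma 1(i) is a bound of this kind. Proposition 2 combines it with the standard pairing of a no-regret learner and a best response (Freund & Schapire, 1999), and we use it only as a tool. Proposition 1 follows the leave-one-out stability method (Bousquet & Elisseeff, 2002).

**Limited adaptivity.** Grids resembling (6), and doubly logarithmic round counts, appear in batched bandits (Perchet et al., 2016; Ruan et al., 2021), where they balance regret across batches. Haghtalab et al. (2025) prove a trade-off of the form $k^{\Theta(1/r)}$ for learning from $k$ distributions, also using $r+1$ levels of difficulty in the lower bound. Epperly et al. (2024) simulate a sequential sampler by rejection from block proposals. The additional ingredients here are Proposition 3, which controls the acceptance rate for noncommuting features, and a lower bound against arbitrary reweighting.

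## B Analysis of the Batched Pilot

### B.1 Two Trace Inequalities

Let $g(u)=\log(1+u)+1/(1+u)$. This function is increasing on $[0,\infty)$, and $\int_0^ug=(2+u)\log(1+u)-u$.

**Lemma 1.** *(i) If $G_0=0$ and $0\preceq G_{s+1}-G_s\preceq I$ for all $s$, then*

$$\sum_{s=0}^{t-1}\operatorname{Tr}\big[(G_{s+1}-G_s)\log(I+G_s)\big]\ge\operatorname{Tr}[G_t\log(I+G_t)]-\operatorname{Tr}G_t.$$

*(ii) For all $G,F\succeq0$,*

$$\operatorname{Tr}[G\log(I+F)]\le\operatorname{Tr}[G\,g(G)]+\operatorname{Tr}F-\operatorname{Tr}G\le\operatorname{Tr}[G\log(I+G)]+\operatorname{Tr}F.$$

*Proof.* (i) Let $f(u)=u\log(1+u)-u$. Its derivative $f'(u)=\log(1+u)-1/(1+u)$ is operator monotone on $[0,\infty)$. Also,

$$f(u+1)-f(u)=\log(1+u)+(1+u)\log\Big(1+\frac1{1+u}\Big)-1\le\log(1+u).$$

For $G\succeq0$ and $0\preceq E\preceq I$, it follows that

$$\begin{aligned}\operatorname{Tr}f(G+E)-\operatorname{Tr}f(G)&=\int_0^1\operatorname{Tr}[Ef'(G+aE)]\,da\le\int_0^1\operatorname{Tr}[Ef'(G+aI)]\,da\\&=\operatorname{Tr}\big[E\big(f(G+I)-f(G)\big)\big]\le\operatorname{Tr}[E\log(I+G)].\end{aligned}$$

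Summing over the increments proves (i).

(ii) Work in an eigenbasis of $G$, with eigenvalues $\gamma_i$. Jensen's inequality and the tangent bound for the logarithm give

$$[\log(I+F)]_{ii}\le\log(1+F_{ii})\le\log(1+\gamma_i)+\frac{F_{ii}-\gamma_i}{1+\gamma_i}.$$

Multiply by $\gamma_i$ and sum, using $\gamma_iF_{ii}/(1+\gamma_i)\le F_{ii}$ and $-\gamma_i^2/(1+\gamma_i)=\gamma_i/(1+\gamma_i)-\gamma_i\le0$. □

### B.2 Proof of Proposition 2

Write $B_t=A_t-I$, so that $\operatorname{Tr}B_t=t$. By (3), the function $\log(dQ_{A_t}/dQ^\star)$ equals $\lambda\operatorname{Tr}[\Phi(x)(\log S^\star-\log A_t)]$ plus a term independent of $x$. The sum of the two divergences is the integral of this function against $Q_{A_t}-Q^\star$. The quantity to be bounded is therefore $\lambda\,\mathbb E[J_1+J_2]$, where

$$J_1=\sum_{t<n}\operatorname{Tr}\big[\Phi(X_{t+1})(\log S^\star-\log A_t)\big],\qquad J_2=\sum_{t<n}\operatorname{Tr}\big[S^\star(\log A_t-\log S^\star)\big].$$

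Lemma 1(i), followed by Klein's inequality for $B_n/n$ and $S^\star$, gives

$$J_1\le\operatorname{Tr}[B_n\log S^\star]-\operatorname{Tr}[B_n\log B_n]+n\le n-n\log n.$$

Lemma 1(ii) with $G=tS^\star$ and $F=B_t$ gives $\operatorname{Tr}[S^\star\log A_t]\le\sum_i\sigma_ig(t\sigma_i)$ for $t\ge1$. This also holds for $t=0$. Since $g$ is increasing, comparison with its integral yields

$$J_2\le\sum_i(2+n\sigma_i)\log(1+n\sigma_i)-n-n\sum_i\sigma_i\log\sigma_i.$$

Adding the two bounds gives $J_1+J_2\le R_n$. The bound on $R_n$ follows from $u\log(1+1/u)\le1$ and Jensen's inequality. □

### B.3 Proof of Proposition 3

We compare the random normalizers with the deterministic profile

$$z(t)=\min\{Z(I+F):F\succeq0,\ \operatorname{Tr}F\le t\},\qquad t\ge1.$$

The minimum is attained by compactness. For $1\le s\le t$, we have $I+F\preceq\frac ts\big(I+\frac stF\big)$, so (2) gives

$$z(t)\ge(s/t)^\beta z(s).\tag{7}$$

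By definition, $Z(A_{t-1})\ge z(t)$. We prove a reverse inequality by a change of measure.

Fix $t\ge1$ and let $F$ attain $z(t)$. Relative to the product measure $Q_{I+F}^{\otimes t}$, the law of $(X_1,\dots,X_t)$ has density

$$\prod_{s=0}^{t-1}\frac{w_{A_s}(X_{s+1})}{w_{I+F}(X_{s+1})}\ \cdot\ \prod_{s=0}^{t-1}\frac{z(t)}{Z(A_s)}.\tag{8}$$

Put $G_s=(1-\varepsilon)\sum_{k\le s}\phi(X_k)\phi(X_k)^\top$, so that $A_s\succeq I+G_s$. By (2) and both parts of Lemma 1, the logarithm of the first product is at most

$$\lambda\Big(\operatorname{Tr}[G_t\log(I+F)]-\sum_{s<t}\operatorname{Tr}\big[(G_{s+1}-G_s)\log(I+G_s)\big]\Big)\le\lambda(\operatorname{Tr}F+\operatorname{Tr}G_t)\le2\lambda t.$$

The sequence $Z(A_s)$ is nonincreasing. Hence, on the event $\{Z(A_{t-1})>Lz(t)\}$, the second product in (8) is at most $L^{-t}$. This event therefore has probability at most $(e^{2\lambda}/L)^t=(\xi/4)^t$.

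These probabilities sum to at most $\xi/3$ over $t\ge1$. Outside the union of the events, (7) gives, for all $0\le s\le t$,

$$\frac{Z(A_s)}{Z(A_t)}\le\frac{L\,z(s+1)}{z(t+1)}\le L\Big(\frac{t+1}{s+1}\Big)^\beta.\qquad\square$$

### B.4 Proof of Theorem 2

The budget bound follows from $\sum_j2^{j-r}\le2$.

Consider the algorithm with an unlimited supply of proposals in each round. The acceptance probabilities are at most one by (2). By the usual analysis of rejection sampling, each accepted point has conditional law $Q_{A_t}$ and is independent of its waiting time. The accepted sequence thus has the law of (4). Conditional on this whole sequence, the waiting time for $X_{t+1}$ in round $j$ is geometric with mean $Z(A_{t_{j-1}})/Z(A_t)$.

Let $T_j$ be the number of proposals used in round $j$, and let $\mathcal E$ be the event that (5) holds for all $s\le t\le n$. We have $t_j\le4^{j-r}u_j$ and $t_{j-1}+1\ge4^{j-1-r}u_{j-1}$, so (6) gives

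$$\mathbb E[T_j\mathbf 1_{\mathcal E}]\le L\,t_j\Big(\frac{t_j}{t_{j-1}+1}\Big)^\beta\le4^\beta L\,4^{j-r}n^{\alpha_r}.$$

By Markov's inequality, $\Pr[T_j>N_j,\ \mathcal E]\le(\xi/4)2^{j-r}$. With probability at least $1-\xi/3-\xi/2$, no round exceeds its allocation. On this event, the limited and unlimited algorithms coincide. □

## C Proof of Theorem 3

Throughout, $d$ is sufficiently large in terms of $(\lambda,\varepsilon)$, and $N$ is the budget. We set

$$M=d^{\alpha_r},\quad u_j=u_j(d),\quad K=10^8,\quad\Lambda=160K,\quad\kappa=\frac{\varepsilon}{1-\varepsilon},\quad\psi(a)=a\Big(a+\frac\kappa d\Big)^\beta,\quad a_*=\frac1{4Kd}.$$

### C.1 Hidden Couples Force an Error

We call the elements of $[d]$ *symbols*. Suppose that each symbol $i$ has a *level* $a(i)>0$, that $\sum_ia(i)<1$, and that at least $0.9d$ symbols have level $a_*$. Among the latter, fix at least $0.4d$ disjoint *couples* $(i^+,i^-)$. Set $p_i=\psi(a(i))$, except that $p_{i^-}=2^{-1-\beta}\psi(a_*)$ in each couple.

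For an ordered orthonormal basis $V=(v_1,\dots,v_d)$, let $P_V$ give $v_i$ mass proportional to $p_i$, and let $Q_V^\star$ be its target.

**Lemma 2.** *There is $\delta_0=\delta_0(\lambda,\varepsilon)>0$ such that the following holds. Fix a weight $\widehat w$ and a set of at least $0.3d$ couples. Suppose that the law of $V$ is invariant under exchanging $v_{i^+}$ and $v_{i^-}$ in any of these couples. Then*

$$\Pr\big[\mathrm{TV}(P_V^{\widehat w},Q_V^\star)\le\delta_0\big]\le e^{-d/15}.$$

*Proof.* Write $q_i=Q^\star_V(\{v_i\})$. Equation (3) says that $\psi(q_i)=\zeta p_i$ for a common $\zeta>0$. If $\zeta\le1$, then $q_i\le a(i)$ for all $i$, which contradicts $\sum_iq_i=1$. Thus $\zeta>1$. Since $\psi(2^{-1-\beta}a)\le2^{-1-\beta}\psi(a)\le\psi(a/2)$, the target masses $q_\pm$ in every couple satisfy

$$q_+\ge a_*,\qquad2^{-1-\beta}q_+\le q_-\le q_+/2.$$

Call a couple *inverted* if $\widehat w(v_{i^+})\ge\widehat w(v_{i^-})$. The ratios $y_i=P_V^{\widehat w}(\{v_i\})/q_i$ are proportional to $\widehat w(v_i)(q_i+\kappa/d)^\beta$. An inverted couple therefore has

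$$\frac{y_{i^+}}{y_{i^-}}\ge\Big(\frac{q_++\kappa/d}{q_+/2+\kappa/d}\Big)^\beta\ge\Big(\frac{1+4K\kappa}{1/2+4K\kappa}\Big)^\beta=:\rho>1.$$

Hence $y_{i^+}\ge\rho^{1/2}$ or $y_{i^-}\le\rho^{-1/2}$. In either case, the couple contributes at least $(1-\rho^{-1/2})2^{-2-\beta}a_*$ to the total variation distance. Thus $d/20$ inverted couples force a distance of at least

$$2\delta_0:=\frac{(1-\rho^{-1/2})\,2^{-2-\beta}}{80K}.$$

Exchanging the vectors in each of the $k\ge0.3d$ given couples according to independent fair coins preserves the law of $V$. The number of inverted couples therefore dominates a $\mathrm{Bin}(k,1/2)$ variable. By Hoeffding's inequality, it is below $d/20\le k/6$ with probability at most $e^{-2k/9}\le e^{-d/15}$. □

### C.2 The Case $M\le\Lambda^\beta d$

Give every symbol level $a_*$, and let $V$ be a uniformly random ordering of the coordinate vectors. Let $P_0$ be the uniform distribution on these vectors. All $p_i$ lie within a factor $2^{1+\beta}$ of each other, so $P_V^w\le2^{1+\beta}P_0^w$ for every weight $w$. The likelihood of any transcript under $P_V$ is consequently at most $2^{(1+\beta)N}$ times its likelihood under $P_0$.

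When the pilot is run on $P_0$, its output is independent of $V$. By Lemma 2, its success probability on $P_V$, averaged over $V$, is at most $2^{(1+\beta)N}e^{-d/15}$. This is below $1/10$ whenever $N\le M/(30(1+\beta)\Lambda^\beta)$.

### C.3 The Layered Instance

Now assume that $M>\Lambda^\beta d$. By (6), $(u_j/u_{j-1})^\beta=M/u_j\ge M/d$. Hence $u_j\ge\Lambda u_{j-1}$ for $1\le j\le r$, and in particular $d\ge\Lambda^r$.

Partition the symbols into layers $\mathcal L_0,\dots,\mathcal L_r$. For $\ell<r$, layer $\ell$ has size $m_\ell=\lceil K4^{r-\ell}u_\ell\rceil$, and $\mathcal L_r$ contains the remaining $m_r$ symbols. We have $m_r\ge0.9d$, because

$$\sum_{\ell<r}m_\ell\le2Kd\sum_{k\ge1}(4/\Lambda)^k\le d/10.$$

Give layer $\ell$ the level $a_\ell=8^{\ell-r}/(4Ku_\ell)$. These levels decrease to $a_r=a_*$, and $\sum_\ell m_\ell a_\ell\le\frac12+\frac1{4K}<1$. The construction of Section C.1 therefore applies.

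Put $b_\ell=\psi(a_\ell)$, $\eta_j=10^{-4}2^{j-r}$, and $C_1=8^{1+\beta}(1+4K\kappa)^\beta$. Since $\kappa/d\le4K\kappa\,a_j$, equation (6) gives, for $1\le j\le r$,

$$\frac{b_j}{b_{j-1}}\le(1+4K\kappa)^\beta\Big(\frac{a_j}{a_{j-1}}\Big)^{1+\beta}=\frac{C_1u_{j-1}}M,\qquad\qquad\eta_j^2m_{j-1}\ge4u_{j-1}.\tag{9}$$

We show that every pilot with $N\le M/C_1$ fails. For a frozen pilot, let $V$ be a uniformly random ordering of the coordinate vectors. For a spectral pilot, let $V$ be a Haar-distributed orthonormal basis.

### C.4 Answering the Pilot with Few Exposures

We answer the pilot's requests by a simulation that reads $V$ gradually. A symbol $i$ is *exposed* once $v_i$ has been read, and *hidden* until then. The *record* consists of the exposed pairs $(i,v_i)$ and all random choices made so far by the pilot and the simulation.

Every query to $V$ below is determined by the record. Conditional on the record, the hidden vectors therefore remain uniformly distributed. In the frozen case they are a uniform ordering of the unused coordinate vectors. In the spectral case they are a Haar basis of the orthogonal complement of the exposed vectors.

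The simulation halts after round $j$ if, for some $\ell\ge j$, more than $m_\ell/10$ symbols of $\mathcal L_\ell$ are exposed. Thus, whenever round $j$ begins, at least $0.9m_{j-1}$ symbols of $\mathcal L_{j-1}$ are hidden, and the total number $h$ of hidden symbols is at least $0.8d$. Rounds with an empty list need no action.

**Preparation.** For each weight $w$ requested in round $j$, we define a threshold $\omega$ and numbers $\widetilde w_i$. Writing $U$ for the set of symbols hidden after preparation, these will satisfy

$$\widetilde w_i\le\omega\quad(i\in U),\qquad\qquad\sum_{k=1}^dp_k\widetilde w_k\ge\tfrac14\,\omega\,\eta_jm_{j-1}b_{j-1}.\tag{10}$$

*Frozen case.* Among the $h$ unused coordinate vectors, choose the $\lceil\eta_jh\rceil$ with the largest values of $w$, and expose the symbols that occupy them. Let $\omega$ be the smallest of these values, and set $\widetilde w_i=w(v_i)$ for all $i$. Halt if fewer than $\eta_jm_{j-1}/4$ of the newly exposed symbols belong to $\mathcal L_{j-1}$. Otherwise, (10) holds.

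The number of such symbols is hypergeometric, with mean $\mu\ge0.9\eta_jm_{j-1}$ and variance at most $\mu$. By Chebyshev's inequality and (9), this halt has conditional probability at most $4/\mu\le2\eta_j$. Moreover, $d\ge\Lambda^r$ implies $\eta_jh\ge1$, so each hidden symbol is exposed during preparation with probability at most $2\eta_j$.

*Spectral case.* Nothing is exposed. For $w(x)=\exp(x^\top\Theta x)$, set $\omega=2\exp(\operatorname{Tr}(\Pi\Theta)/h)$, where $\Pi$ projects onto the orthogonal complement of the exposed vectors. For $i\in U$, let $\widetilde w_i$ be $w(v_i)$ clipped to $[\omega/4,\omega]$. For $i\notin U$, let $\widetilde w_i=w(v_i)$. The hidden symbols of $\mathcal L_{j-1}$ ensure (10).

To bound the chance of clipping, we use concentration on the sphere (Vershynin, 2018, Theorem 5.1.4). It states that a function with Lipschitz constant $L_0$, evaluated at a uniform unit vector in $\mathbb R^h$, deviates from its mean by more than $s$ with probability at most $2\exp(-c_0hs^2/L_0^2)$, for an absolute constant $c_0>0$.

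For hidden $i$, the function $v_i^\top\Theta v_i$ has conditional mean $\operatorname{Tr}(\Pi\Theta)/h$ and Lipschitz constant at most $2d^{1/3}$. Clipping requires a deviation above $\log2$. Take a union bound over the $d$ symbols and the at most $d^{1+\beta}$ requests in all rounds. The probability that any value is ever clipped is at most $2d^{2+\beta}\exp(-c_1d^{1/3})=o(1)$, with $c_1>0$ absolute.

**Sampling.** Keep $U$ fixed for the rest of the round. To answer a request, propose a symbol $i$ with probability proportional to $p_i\omega$ if $i\in U$, and to $p_i\widetilde w_i$ if $i\notin U$. These probabilities are determined by the record. Expose the proposed symbol. Accept it with probability $\widetilde w_i/\omega$ if $i\in U$, and with probability one otherwise. Repeat until acceptance, and return $v_i$.

Given $V$ and the record at the start of the round, the answers are independent, with probabilities proportional to $p_i\widetilde w_i$. The simulation can thus be coupled with the true experiment so that they agree unless a halt or a clipping occurs.

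### C.5 Counting Exposures

Fix $i\in U\cap\mathcal L_\ell$ with $\ell\ge j$, so that $p_i\le b_j$. Given $V$ and the record, the expected number of times $i$ is proposed during one request is its proposal probability divided by the overall acceptance probability. This equals $p_i\omega/\sum_kp_k\widetilde w_k$. By (9) and (10), the probability that sampling in round $j$ exposes $i$ is at most

$$\frac{4Nb_j}{\eta_jm_{j-1}b_{j-1}}\le\frac{NC_1}{M}\cdot\frac{4u_{j-1}}{\eta_jm_{j-1}}\le\eta_j.$$

Including preparation, round $j$ therefore exposes each hidden symbol of a layer $\ell\ge j$ with conditional probability at most $3\eta_j$.

For $1\le\ell\le r$, let $E_\ell$ count the symbols of $\mathcal L_\ell$ exposed in rounds $1,\dots,\ell$, up to any halt. Then

$$\mathbb E[E_\ell]\le3m_\ell\sum_{j\le\ell}\eta_j\le6\eta_\ell m_\ell,\qquad\text{so}\qquad\Pr[E_\ell>m_\ell/10]\le60\eta_\ell.$$

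A halt at the end of a round implies $E_\ell>m_\ell/10$ for some $\ell$. Together with the halts during preparation, the total halting probability is at most $62\sum_j\eta_j<0.02$.

If the simulation does not halt, at most $d/10$ symbols of $\mathcal L_r$ are exposed, so at least $0.3d$ couples are entirely hidden. Conditional on the final record, $\widehat w$ is fixed and the law of $V$ is invariant under exchanges within these couples. By Lemma 2, the success probability in the true experiment, averaged over $V$, is at most

$$0.02+o(1)+e^{-d/15}\le\tfrac1{10}.$$

The $o(1)$ term does not depend on $r$. Some fixed $V$ satisfies the same bound. Together with Section C.2, this proves Theorem 3. □

## D Proof of Proposition 1

For a positive definite $S$ of unit trace, let $W_S(x)=\exp(-\lambda\operatorname{Tr}[\Phi(x)\log S])$, which is a constant multiple of $w_S$. Expanding the divergence and using (3) gives

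$$\log\frac{\mathbb E_P[W_S]}{\mathbb E_P[W_{S^\star}]}=D_{\rm KL}(Q^\star\|Q_S)+\lambda D_{\rm mat}(S^\star\|S).\tag{11}$$

In particular, $S^\star$ minimizes $\mathbb E_P[W_S]$. The same conclusion holds for an empirical reference and its fitted covariance.

Draw $x_1,\dots,x_{N+1}$ independently from $P$. Let $q$ and $S$ be the fitted weights and covariance on all these points, and let $q^{(i)}$ and $S^{(i)}$ be those obtained without $x_i$. By (3), $q_j\propto w_S(x_j)$ and $S=\sum_jq_j\Phi(x_j)$, and likewise for the reduced fit. Since $\frac\varepsilon dI\preceq S\preceq I$, we have $1\le w_S\le(d/\varepsilon)^\beta$, and so

$$q_i\le\frac{(d/\varepsilon)^\beta}{N+1}.\tag{12}$$

Fix $i$, and put $\Delta=\log S-\log S^{(i)}$ and $\Delta_j=\operatorname{Tr}[\Phi(x_j)\Delta]$. Then $q^{(i)}_j\propto q_je^{\lambda\Delta_j}$ for $j\ne i$. This tilt cannot decrease the mean of $\Delta_j$, so

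$$\frac1{1-q_i}\sum_{j\ne i}q_j\Delta_j\le\sum_{j\ne i}q_j^{(i)}\Delta_j=-D_{\rm mat}(S^{(i)}\|S)\le0.$$

It follows that $D_{\rm mat}(S\|S^{(i)})=\sum_jq_j\Delta_j\le q_i\Delta_i$.

For a bound in the other direction, let $(s_a,e_a)$ and $(s'_b,e'_b)$ be the eigenpairs of $S$ and $S^{(i)}$. Taylor's theorem for the exponential gives $s\log(s/s')-s+s'\ge\frac12\min(s,s')\log^2(s/s')$. Therefore

$$D_{\rm mat}(S\|S^{(i)})=\sum_{a,b}\langle e_a,e'_b\rangle^2\Big(s_a\log\frac{s_a}{s'_b}-s_a+s'_b\Big)\ge\frac{\varepsilon}{2d}\|\Delta\|_F^2\ge\frac\varepsilon{2d}\Delta_i^2,$$

where the last step uses $\|\Phi(x_i)\|_F\le1$. The two bounds give $\Delta_i\le2dq_i/\varepsilon$. By (12),

$$W_{S^{(i)}}(x_i)=e^{\lambda\Delta_i}W_S(x_i)\le e^\gamma W_S(x_i),\qquad\gamma=\frac{2\lambda(d/\varepsilon)^{1+\beta}}{N+1}.$$

Each $S^{(i)}$ is independent of $x_i$ and has the law of $\widehat S_N$. Using the empirical optimality of $S$, we obtain

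$$\mathbb E\big[\mathbb E_P[W_{\widehat S_N}]\big]=\mathbb E\,\frac{\sum_iW_{S^{(i)}}(x_i)}{N+1}\le e^\gamma\,\mathbb E\,\frac{\sum_iW_S(x_i)}{N+1}\le e^\gamma\,\mathbb E\,\frac{\sum_iW_{S^\star}(x_i)}{N+1}=e^\gamma\,\mathbb E_P[W_{S^\star}].$$

Jensen's inequality and (11) now give $\mathbb E\,D_{\rm KL}(Q^\star\|Q_{\widehat S_N})\le\gamma$. □
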